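# Efficiency without Learning: Distributional Treatment Effects with a Deterministic Post-Treatment Surrogate

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient estimators of treatment effects are usually built by learning an outcome regression. We ask whether that step is necessary. The setting is a randomized experiment with known design probabilities, a fully observed post-treatment surrogate, and a partially observed outcome whose distributional treatment effect is wanted at finitely many cutpoints. Confidence bands must be asymptotically valid uniformly over the nonparametric model.

For surrogates generated by an unknown member of a class of deterministic maps on countable spaces, we determine when such bands attain the semiparametric efficiency bound uniformly over covariate distributions and known surrogate–outcome links. This is possible exactly when the class has finite Natarajan dimension and the surrogate under the other arm can be imputed, with a fixed small error, from the observed record. Consequently, learning the regression is not necessary. There is a fixed class with an infinite surrogate alphabet on which the bound is attained, while the usual augmented score, trained on any finite sample, has worst-case variance larger by any prescribed factor. Noise reverses the answer. If the surrogate and outcome have a known noise floor, efficient inference and consistent learning need the same sample size up to a factor $1+o(1)$.

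## 1 Introduction

In a randomized comparison of two language models, an automated judge can score every response while people rate only some. Hirata, Byambadalai, Oka and Yasui (2026) derive the efficiency bound for the distributional treatment effect (DTE) in this design. Their estimator uses two conditional distribution functions of the human rating. One conditions on the prompt, and the other also conditions on the judge's output. With known design probabilities, the estimator is unbiased for any fitted regressions, and it becomes efficient when they are learned consistently.

The regression on the prompt can be hard to learn. Under greedy decoding, the response and the judge's report are deterministic functions of the prompt and the arm. The efficiency bound credits the analyst with knowing these functions, yet learning them means predicting how a system will answer without running it. It is therefore important to know whether learning is a requirement of the statistical problem or only of the method. Existing converse results point toward the problem (Klaassen, 1987; Robins and Ritov, 1997; Mou et al., 2022).

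We show that a post-treatment surrogate changes the answer. Theorem 1 characterizes the classes of deterministic surrogates for which the bound is attainable uniformly over covariate distributions and known links. When treatment leaves the surrogate unchanged, the criterion is finite Natarajan dimension. Learnability is governed by a different parameter, the Daniely–Shalev-Shwartz (DS) dimension. Theorem 2 turns this difference into a class on which efficient inference is possible and no finite training sample suffices to learn the regression. Theorem 3 shows that a noise floor restores the equivalence, to first order in the sample size.

The efficient procedure adjusts for a post-treatment variable, which ordinarily causes bias. Randomization makes the bias detectable. If treatment had changed that variable for many units, the observed values would encode many fresh coin flips, and no class of small Natarajan dimension could fit them. A good fit therefore certifies that the bias is small, even when the fitted function is useless for prediction.

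## 2 Related Work

**Augmented estimation and its converses.** Augmented weighting and the associated efficiency bounds go back to Robins et al. (1994) and Hahn (1998). Kallus and Mao (2025) add surrogates, and Hirata et al. (2026) treat distribution functions. Prediction-powered inference (Angelopoulos et al., 2023) is likewise efficient with a consistent predictor (Lee and Kim, 2026). Chernozhukov et al. (2026) study known designs under stability conditions on the learner.

In the other direction, Klaassen (1987) shows that a locally asymptotically linear estimator yields a consistent estimator of its influence function. Robins and Ritov (1997) show that efficiency cannot hold uniformly without restrictions on the regression. Mou et al. (2022) tie the sample sizes for efficiency and for regression to the same fat-shattering dimension, in a model without a post-treatment surrogate. Our Lemma 2 is a uniform version of Klaassen's result that preserves the sample size. Our separation is compatible with it, because the influence function may use the whole record while the covariate regression may not. The bias from post-treatment adjustment is analyzed by Rosenbaum (1984).

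**Multiclass learning and testing.** The two dimensions were introduced by Natarajan (1989) and by Daniely and Shalev-Shwartz (2014). Brukhim et al. (2022) prove that the DS dimension characterizes learnability. Using complexes of Januszkiewicz and Świątkowski (2003), they also construct a class with Natarajan dimension one and infinite DS dimension. Theorem 2 relies on that class. Vadhan (2017) and Kothari and Livni (2018) convert tests into learners for binary labels. Our amplification step combines boosting (Freund, 1995) with a tournament (Devroye and Lugosi, 2001). Its particular difficulty is that the quantity being imputed is never observed.

## 3 Observation Model and Estimand

A record is $O=(X,W,S,R,RY)$, consisting of covariates, a binary arm, a surrogate, a labeling indicator, and the outcome when labeled. All spaces are standard Borel. Fix cutpoints $y_1<\dots<y_J$ and let $Z=(\mathbf 1\{Y\le y_j\})_{j\le J}$.

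**Assumption 1 (Known design).** Records are i.i.d. The functions $\pi_w(X)=P(W=w\mid X)$ and $\rho(X,W,S)=P(R=1\mid X,W,S)$ are known and take values in $[\epsilon,1-\epsilon]$, for a fixed $\epsilon\in(0,1/4]$. Assignment and labeling are randomized with these probabilities.

Let $\mathcal M$ be the set of all laws of $O$ with this design. Define

$$\nu=E[Z\mid X,W,S,R=1],\qquad \mu_w=E[\nu\mid X,W=w],\qquad \Delta(P)=E[\mu_1-\mu_0].$$

The vector $\Delta$ is the DTE. Put $\omega=W/\pi_1-(1-W)/\pi_0$, $\mu=\pi_0\mu_1+\pi_1\mu_0$, and $\eta_P=(\mu,\nu)$. For candidates $\bar\eta=(\bar\mu(X),\bar\nu(X,W,S))$ with values in $[0,1]^J$, the augmented score of Hirata et al. (2026) can be written as

$$\Psi(\bar\eta)=\omega\Big\{\bar\nu-\bar\mu+\frac R\rho(Z-\bar\nu)\Big\}.\tag{1}$$

It has mean $\Delta(P)$ for every $P\in\mathcal M$. The efficient score is $\psi_P=\Psi(\eta_P)$, and its covariance $\Omega_P$ is the efficiency bound. Any other candidate has covariance

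$$\Omega_P(\bar\eta)=\Omega_P+E\big[\omega^2(\bar\mu-\mu)^{\otimes2}\big]+E\Big[\omega^2\frac{1-\rho}{\rho}(\bar\nu-\nu)^{\otimes2}\Big].\tag{2}$$

A *band* is any data-dependent box $\prod_j[T_j\pm b_j]$. Fix $\alpha\in(0,1)$. A sequence of bands $\mathcal C_n$ is *honest* if

$$\liminf_n\ \inf_{P\in\mathcal M}P\{\Delta(P)\in\mathcal C_n\}\ge1-\alpha.$$

For $G\sim N(0,\Omega)$, let $c_j(\Omega)$ be $\sqrt{\Omega_{jj}}$ times the $(1-\alpha)$-quantile of $\max_l|G_l|/\sqrt{\Omega_{ll}}$. The bands are *efficient* on $\mathcal P\subseteq\mathcal M$ if $\sqrt n\,b_j\le c_j(\Omega_P)+o_P(1)$ for all $j$, uniformly over $\mathcal P$. We consider only classes on which $\min_j\Omega_{P,jj}\ge\sigma_0^2$ for a known $\sigma_0>0$.

The bound is *attainable* on $\mathcal P$ if honest, efficient bands exist for every nonempty subset of the cutpoints. Efficiency is required only on $\mathcal P$, whereas coverage is required on all of $\mathcal M$. The next assumption describes the classes used in our main theorem.

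**Assumption 2 (Deterministic surrogate).** The spaces of $X$ and $S$ are countable, and $S=h_W(X)$ for some $h=(h_0,h_1)$ in a known class $\mathcal H$.

A *link* is a possible value of $\nu$ with coordinates in $[\epsilon,1-\epsilon]$. Let $\mathcal P(\mathcal H,\nu)$ contain all laws satisfying Assumptions 1–2 with link $\nu$. The covariate distribution is arbitrary. The bound is *attainable for $\mathcal H$* if it is attainable on every $\mathcal P(\mathcal H,\nu)$, by bands that take $\nu$ as a measurable input and whose honesty and efficiency are uniform in $\nu$. These bands must still cover when the supplied link is wrong or Assumption 2 fails.

The class $\mathcal H$ *shatters* distinct points $x_1,\dots,x_d$ if there are pairs $f(x_i)\ne f'(x_i)$ such that each of the $2^d$ ways of choosing between them is realized by some $h\in\mathcal H$. The *Natarajan dimension* is the supremum of such $d$.

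## 4 Certified Post-Treatment Adjustment

Call $V=(X,W,S)$ the *view* of a unit. A triple $(x,s_0,s_1)$ has the two views $(x,0,s_0)$ and $(x,1,s_1)$. A *matching* $M$ is a set of triples, no two of which share a view. Write $M(v)=(s_0,s_1)$ if $v$ is a view of $(x,s_0,s_1)\in M$, and $M(v)=\bot$ if there is no such triple. The error of a matching is

$$\operatorname{err}(M)=P\{(X,h_0(X),h_1(X))\notin M\}.$$

The class $\mathcal H$ is *imputable* if, for some finite $m$, a rule maps $m$ i.i.d. views to a matching with expected error at most $1/64$, for every $h\in\mathcal H$ and every covariate distribution. Imputation may use the observed surrogate of the unit in question. In particular, if $h_0=h_1$ throughout $\mathcal H$, the matching $\{(x,s,s)\}$ has error zero.

Given $n$ scores with sample mean $\widehat\Delta$ and sample covariance $\widehat\Omega$, the *Wald band* is $\widehat\Delta\pm c(\widehat\Omega)/\sqrt n$. We replace it by $[-1,1]^J$ if some $\widehat\Omega_{jj}<\sigma_0^2/2$.

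> **Algorithm 1: Adjustment for imputed surrogate pairs**
>
> **Input:** $n$ records, an imputable class $\mathcal H$ of finite Natarajan dimension $d$, and a link $\widehat\nu$.
>
> 1. Set aside $2\lceil n^{0.96}\rceil$ records and compute the matching $\widehat M$ of Proposition 2. If the link is unknown, fit $\widehat\nu$ on these records.
> 2. On the remaining $n_1$ records, compute $A_i=\widehat M(V_i)$ and $\widehat L=\min_{h\in\mathcal H}\#\{i:A_i\ne h(X_i)\}$.
> 3. Set $\widehat\mu(x,s_0,s_1)=\pi_0(x)\widehat\nu(x,1,s_1)+\pi_1(x)\widehat\nu(x,0,s_0)$ and $\widehat\mu(x,\bot)=0$. Form the Wald band from (1), with $\bar\mu=\widehat\mu(X,A)$ and $\bar\nu=\widehat\nu$.
> 4. Add $C_\epsilon(\widehat L+d+\log n)/n_1$ to each half-width, with $C_\epsilon$ from Proposition 1.
>
> **Output:** A simultaneous band for $\Delta$.

**Bias and its certificate.** For a fixed, countably valued function $A$ of the view, define

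$$\delta_P=E\big[\operatorname{TV}\{\mathcal L(A\mid X,W=1),\ \mathcal L(A\mid X,W=0)\}\big].$$

Using $\bar\mu(X,A)$ in (1) creates the bias $-E[\omega\bar\mu(X,A)]$. Each coordinate satisfies

$$|E[\omega\bar\mu_j]|=\big|E\{E[\bar\mu_j\mid X,W=1]-E[\bar\mu_j\mid X,W=0]\}\big|\le\delta_P.\tag{3}$$

**Proposition 1 (Randomization bound).** *Under Assumption 1, let $\mathcal H$ have Natarajan dimension $d<\infty$, and let $\widehat L=\min_{h\in\mathcal H}\#\{i\le n:A_i\ne h(X_i)\}$. There is a constant $C_\epsilon$, depending only on $\epsilon$, such that for every $P\in\mathcal M$, every $n$, and every $u>0$,*

$$P\{n\delta_P>C_\epsilon(\widehat L+d+u)\}\le2e^{-u}.$$

The bound does not involve the number of values that $A$ can take.

**Amplifying an imputation rule.** The widening in Step 4 is negligible if the matching has error $o(n^{-1/2})$. A constant error can be reduced to that level without observing any counterfactual.

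**Proposition 2 (Amplification).** *Under Assumptions 1–2, if $\mathcal H$ is imputable, there is a matching $\widehat M$ computed from $2n$ views such that $P\{\operatorname{err}(\widehat M)>n^{-0.55}\}\to0$, uniformly over $h\in\mathcal H$ and covariate distributions.*

## 5 Attainability and Learning

**Theorem 1 (Characterization for deterministic surrogates).** *Under Assumption 1, let $\mathcal H$ be a class as in Assumption 2. The efficiency bound is attainable for $\mathcal H$ if and only if*

*(i) $\mathcal H$ has finite Natarajan dimension, and*

*(ii) $\mathcal H$ is imputable.*

*When both conditions hold, Algorithm 1 attains the bound. With an unknown link it remains honest, and it is efficient on any subclass of $\bigcup_\nu\mathcal P(\mathcal H,\nu)$ on which $\widehat\nu$ is uniformly $L^2$-consistent.*

Neither condition asks that the surrogate be predictable from the covariates. The next result shows that it need not be.

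**Theorem 2 (Efficiency without learning).** *Let $J=1$, $\pi_1=\rho=1/2$, and $a\in(0,1/4]$. There is a fixed class $\mathcal P\subset\mathcal M$, on countable spaces and with one known link, such that $\Omega_P=8a(1-a)$ for all $P\in\mathcal P$ and:*

*(a) the efficiency bound is attainable on $\mathcal P$;*

*(b) for every $N$ and every learner $\widehat\eta=(\widehat\mu(X),\widehat\nu(X,W,S))$ trained on $N$ records,*

$$\sup_{P\in\mathcal P}E\,\Omega_P(\widehat\eta)\ \ge\ 8a(1-a)+\tfrac12(1-2a)^2.$$

The training size $N$ is unrelated to the size of the experiment. At $a=0.01$, the lower bound in (b) is more than seven times the efficiency bound, and the ratio diverges as $a\to0$.

**Noisy surrogates and outcomes.** We now drop Assumption 2. The spaces, the design, and the class $\mathcal P_n$ may change with $n$, while $J$, $\epsilon$, and $\sigma_0$ stay fixed.

**Assumption 3 (Noise floor).** There are a fixed $\kappa>0$ and known probability measures $\Lambda_n$ such that $P\{(S,Y)\in\cdot\mid X,W\}\ge\kappa\Lambda_n$ for every $P\in\mathcal P_n$.

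For instance, it suffices that every prompt has probability at least $\kappa$ of receiving one specified judge score together with one specified human rating.

**Theorem 3 (Equal sample sizes under noise).** *Under Assumption 1, consider the following statements.*

*(E) The efficiency bound is attainable on $\mathcal P_n$ from $(1+o(1))n$ records.*

*(L) Some learner using $(1+o(1))n$ records satisfies $\sup_{P\in\mathcal P_n}E\|\widehat\eta-\eta_P\|^2_{L^2(P)}\to0$.*

*Then (L) implies (E). If Assumption 3 holds, (E) implies (L).*

No smoothness, dimension, or entropy condition is imposed. The first implication does not follow from ordinary sample splitting, because the learner may need almost the entire sample and may be unstable outside $\mathcal P_n$. The proof adds a data-driven stability check to cross-fitting.

## 6 Examples

**Surrogates unaffected by treatment.** If $h_0=h_1$ throughout $\mathcal H$, condition (ii) is automatic. The bound is then attainable for $\mathcal H$ exactly when the Natarajan dimension is finite. The surrogate is learnable exactly when the DS dimension is finite (Brukhim et al., 2022).

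**Neither condition implies the other.** The class of all unaffected binary surrogates on an infinite domain satisfies (ii) but not (i). For the reverse, let $h_0$ be constant and let $h_1$ range over the class of Appendix A.6. The Natarajan dimension is one. A matching must now predict $h_1(x)$ from $x$ alone. On a block of $k$ points, a rule using $m$ views therefore has worst-case expected error at least $(1-m/k)/2$.

**Finite rating scales.** For a fixed finite surrogate alphabet, finite Natarajan dimension gives polynomially many labelings of any sample (Natarajan, 1989). Both $h_0$ and $h_1$ are then learnable, so (i) alone is the criterion.

## 7 Discussion and Limitations

Learning the covariate regression is one way to reach the efficiency bound. With deterministic surrogates, it can be replaced by imputing the counterfactual surrogate and certifying the imputation through randomization. Theorem 1 shows that this route succeeds whenever any procedure attains the bound for $\mathcal H$.

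The necessity in Theorem 1 concerns all links together. A particular link may ignore the difficult part of the surrogate. Random surrogates without a noise floor are not characterized here. The class in Theorem 2 is a mathematical construction with an infinite alphabet, and Theorem 3 shows that a fixed noise floor removes the separation. All results concern known designs and finitely many cutpoints. The procedures use exhaustive searches and large constants, and we report no experiments.

## References

Angelopoulos, A., Bates, S., Fannjiang, C., Jordan, M., and Zrnic, T. (2023). Prediction-powered inference. *Science* 382.

Blyth, C. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22.

Brukhim, N., Carmon, D., Dinur, I., Moran, S., and Yehudayoff, A. (2022). A characterization of multiclass learnability. *FOCS*.

Chernozhukov, V., Li, J., Ni, A., Hortaçsu, A., and Zhang, B. (2026). Design-based inference with AI predictions. arXiv:2611.39336.

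Daniely, A. and Shalev-Shwartz, S. (2014). Optimal learners for multiclass problems. *COLT*.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

Freund, Y. (1995). Boosting a weak learning algorithm by majority. *Inform. Comput.* 121.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66.

Hájek, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proc. Sixth Berkeley Symp.*

Hirata, T., Byambadalai, U., Oka, T., and Yasui, S. (2026). Efficient inference for distributional treatment effects with partially observed outcomes. arXiv:2611.35570.

Januszkiewicz, T. and Świątkowski, J. (2003). Hyperbolic Coxeter groups of large dimension. *Comment. Math. Helv.* 78.

Kallus, N. and Mao, X. (2025). On the role of surrogates in the efficient estimation of treatment effects with limited outcome data. *JRSS B* 87.

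Klaassen, C. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. *Ann. Statist.* 15.

Kothari, P. and Livni, R. (2018). Agnostic learning by refuting. *ITCS*; arXiv:1709.03871.

Lee, S. Y. and Kim, J. K. (2026). Statistical optimality of prediction-powered inference. arXiv:2606.08730.

Mossel, E., Oleszkiewicz, K., and Sen, A. (2013). On reverse hypercontractivity. *Geom. Funct. Anal.* 23.

Mou, W., Wainwright, M., and Bartlett, P. (2022). Off-policy estimation of linear functionals: Non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075.

Natarajan, B. (1989). On learning sets and functions. *Machine Learning* 4.

Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.

Robins, J., Rotnitzky, A., and Zhao, L. (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA* 89.

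Rosenbaum, P. (1984). The consequences of adjustment for a concomitant variable that has been affected by the treatment. *JRSS A* 147.

Sauer, N. (1972). On the density of families of sets. *J. Combin. Theory A* 13.

Vadhan, S. (2017). On learning vs. refutation. *COLT*.

## A Proofs

Throughout, $\mathbb P_n$ is the empirical mean, $\|\cdot\|$ is the $L^2(P)$ norm with training data held fixed, and $z$ is the $(1-\alpha/2)$-quantile of $N(0,1)$. All scores of the form (1) are bounded in terms of $\epsilon$. Uniform statements are proved along arbitrary sequences of laws.

### A.1 Score identities and Wald bands

Conditioning gives

$$E[\psi_P\mid X,W,S,R]=\omega(\nu-\mu),\qquad E[\psi_P\mid X,W]=\mu_1-\mu_0.\tag{4}$$

Moreover,

$$\Psi(\bar\eta)-\psi_P=-\omega(\bar\mu-\mu)+\omega(1-R/\rho)(\bar\nu-\nu).$$

The first term is centered given $X$, and the second given $(X,W,S)$. By (4), they are orthogonal to each other and to $\psi_P$. This proves unbiasedness and (2). For $J=1$ we also have

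$$\Omega_P=\operatorname{Var}\{\omega(\nu-\mu)\}+E[\omega^2\nu(1-\nu)/\rho].\tag{5}$$

In particular, the classes $\mathcal P(\mathcal H,\nu)$ satisfy the variance lower bound with $\sigma_0^2=\epsilon(1-\epsilon)$.

The first expression in (4) is free of $R$, and the second is free of $W$. Hence multiplying $P$ by a positive density $1+t^\top(\psi_P-\Delta)$ preserves the design and gives another law in $\mathcal M$.

We use the following fact about Wald bands.

**(W)** Let $\psi^*$ be a nonrandom, uniformly bounded function, possibly depending on $n$ and $P$, with covariance $\Omega^*$. Suppose that $\sqrt n(\widehat\Delta-\mathbb P_n\psi^*)$ and $\widehat\Omega-\Omega^*$ are $o_P(1)$ on an event $G_n$. Then the probability that $G_n$ occurs, the Wald band is not replaced by $[-1,1]^J$, and it misses $P\psi^*$ is at most $\alpha+o(1)$.

To see this, pass to a subsequence on which $\Omega^*$ converges. If a limiting diagonal entry is below $\sigma_0^2/2$, the band is replaced with probability tending to one. Otherwise $c$ is continuous at the limit, because the studentized Gaussian maximum has a continuous, strictly increasing distribution function on $(0,\infty)$. The central limit theorem gives the claim.

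### A.2 Proof of Proposition 1

This is a symmetrization argument in which treatment assignment supplies the random signs. Let $H$ be the binary entropy in nats. Choose $\gamma\in(0,1/4]$ with $2H(\gamma)+\gamma\le\epsilon(1-\gamma)$, and put $C_\epsilon=2/\gamma$. We may assume $n\delta_P>C_\epsilon(d+u)$, since otherwise the event is empty.

**Step 1: coupling.** Given $X_i$, draw $(A_i(0),A_i(1))$ from a maximal coupling of the two conditional laws of $A$. Draw $W_i$ independently given $X_i$, and set $A_i=A_i(W_i)$. This reproduces the law of $(X_i,A_i)$. Call unit $i$ discordant if $A_i(0)\ne A_i(1)$.

The number $r$ of discordant units is $\operatorname{Bin}(n,\delta_P)$. Thus $r\ge n\delta_P/2$ except with probability $e^{-n\delta_P/8}\le e^{-u}$. Condition on all $(X_i,A_i(0),A_i(1))$, with $r\ge n\delta_P/2$. Then $d<\gamma r$ and $u<\gamma r$, and the event in the proposition implies $\widehat L<\gamma r$.

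**Step 2: counting assignments.** For a set $I$ of discordant units, let $\mathcal B_I$ contain the vectors $w\in\{0,1\}^I$ for which some $h\in\mathcal H$ satisfies $h(X_i)=A_i(w_i)$ for all $i\in I$.

Suppose $\mathcal B_I$ realizes every binary pattern on some set of indices. Their covariates are distinct, because $X_i=X_{i'}$ would force $A_i(0)=A_{i'}(0)=A_i(1)$. Those covariates are therefore shattered by $\mathcal H$. So $\mathcal B_I$ has VC dimension at most $d$, and Sauer's (1972) lemma gives

$$|\mathcal B_I|\le\sum_{j\le d}\binom rj\le e^{rH(\gamma)}.$$

If $\widehat L<\gamma r$, then $(W_i)_{i\in I}\in\mathcal B_I$ for some $I$ with $|I|\ge(1-\gamma)r$. There are at most $e^{rH(\gamma)}$ such sets. Each pattern has probability at most $(1-\epsilon)^{|I|}$. The conditional probability is therefore at most

$$\exp\{2rH(\gamma)-\epsilon(1-\gamma)r\}\le e^{-\gamma r}\le e^{-u}.\qquad\blacksquare$$

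### A.3 Proof of Proposition 2

Call the $m$-view rule in the definition of imputability the weak rule. Split the data into two samples of size $n$.

**Step 1: a short list containing a good matching.** Let $T$ be the largest even integer with $8^T\le n^{0.9}$. Given $T$ matchings, their *majority* consists of the triples that lie in more than $T/2$ of them. It is a matching, because any two of its triples lie in a common input matching.

Let $\mathcal L$ contain all majorities obtained by applying the weak rule to $T$ ordered $m$-tuples from the first sample. Then $\log|\mathcal L|\le mT\log n=O(\log^2n)$.

For the analysis only, extend the first sample to an infinite stream and construct $M_1,\dots,M_T$ using the true $h$. Let $e_t(x)$ count the matchings among $M_1,\dots,M_t$ that omit $(x,h(x))$, and put

$$q_t(x)=64^{\min\{e_t(x),\,T/2\}}\in[1,8^T].$$

In round $t+1$, accept each fresh view with probability $q_t(X)/8^T$. Apply the weak rule to the first $m$ accepted views to obtain $M_{t+1}$.

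Acceptance depends only on $X$. The accepted views thus follow the same design and the same $h$, with covariate law proportional to $q_tP_X$. Since $q_{t+1}\le q_t(1+63\cdot\mathbf 1\{(x,h(x))\notin M_{t+1}\})$, the weak guarantee gives

$$E[P_Xq_{t+1}\mid\text{earlier rounds}]\le2P_Xq_t.$$

The majority $M^*$ errs only where $q_T=8^T$. Hence

$$E\operatorname{err}(M^*)\le2^T/8^T=O(n^{-0.6}).$$

The construction reads at most $Tm8^T=o(n)$ views in expectation. By Markov's inequality, with probability tending to one, $\mathcal L$ contains a matching $M^*$ with error at most $n^{-0.59}$. Condition on the first sample and on this event.

**Step 2: disagreement sets preserve the design.** For two matchings let $B(M,M')=\{v:M(v)\ne M'(v)\}$. Suppose $(x,h(x))\in M^*$, and let $v$ be either view of this triple. Then

$$v\in B(M^*,M')\iff(x,h(x))\notin M'.$$

The right side does not depend on the arm. Apart from covariates of total probability at most $n^{-0.59}$, membership in $B=B(M^*,M')$ therefore depends on $X$ alone.

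If $P(B)>n^{-0.57}$, the law of a view given $B$ is consequently a mixture. One component has weight at least $1-n^{-0.02}$, follows the original design and $h$, and is supported where $M^*$ is correct.

A *trial* takes $m+1$ views from $B$, runs the weak rule on the first $m$, and evaluates the resulting matching at the last view $v$. It votes for whichever of the two matchings has that value at $v$, if either does. It cannot vote for both. When $P(B)>n^{-0.57}$, it votes for $M^*$ with probability at least $63/64-(m+1)n^{-0.02}$. This exceeds $3/4$ for large $n$.

**Step 3: elimination.** Put $\ell=\lceil n^{0.44}\rceil$. Say that $M$ eliminates $M'$ if the second sample has at least $(m+1)\ell$ views in $B(M,M')$ and more than half of the first $\ell$ disjoint trials vote for $M$. Output any member of $\mathcal L$ that no other member eliminates. If there is none, output the empty matching.

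Fix $M'\in\mathcal L$ and let $B=B(M^*,M')$. By the Chernoff and Hoeffding inequalities, the following hold except with probability $O(e^{-\ell/8})$.

- If $P(B)\le n^{-0.57}$, there are too few views in $B$ for an elimination.
- If $P(B)>n^{-0.57}$ and there are enough views, the majority votes for $M^*$.
- If $\operatorname{err}(M')>n^{-0.55}$, then $P(B)\ge n^{-0.55}-n^{-0.59}$ and there are enough views.

Take a union bound over $\mathcal L$. With probability tending to one, $M^*$ survives and eliminates every matching with error above $n^{-0.55}$. $\blacksquare$

### A.4 What an efficient interval reveals

In this subsection $J=1$, and the model may depend on $n$. The first lemma adapts the arguments of Blyth (1951) and Hájek (1972) to triangular arrays.

**Lemma 1.** *Let $T\pm b$ be honest. Along any sequence of laws $P\in\mathcal M$ with $\sigma^2=\Omega_P\ge\sigma_0^2$ and $\sqrt n\,b\le z\sigma+o_P(1)$, we have $\sqrt n(T-\mathbb P_n\psi_P)=o_P(1)$.*

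*Proof.* Put $G_n=\sqrt n(\mathbb P_n\psi_P-\Delta)/\sigma$ and $U_n=\sqrt n(T-\Delta)/\sigma$. Take any subsequential limit $(G,U)$ in $\mathbb R\times[-\infty,\infty]$. Then $G\sim N(0,1)$.

For fixed $t$ and large $n$, multiply $P$ by $1+t(\psi_P-\Delta)/(\sigma\sqrt n)$. By Appendix A.1, the new law lies in $\mathcal M$ and has target $\Delta+t\sigma/\sqrt n$. The log likelihood ratio of the sample is $tG_n-t^2/2+o_P(1)$. Contiguity preserves the bound on $b$. Honesty and Le Cam's third lemma give

$$E\big[e^{tG-t^2/2}\mathbf 1\{|U-t|\le z\}\big]\ge1-\alpha\qquad\text{for every }t.$$

Integrate over $t\sim N(0,\tau^2)$. With $\lambda=\tau^2/(1+\tau^2)$ and $H_\lambda(v)=P\{|N(0,\lambda)-v|\le z\}$, this yields

$$E\big[(1+\tau^2)^{-1/2}e^{\lambda G^2/2}H_\lambda(U-\lambda G)\big]\ge1-\alpha.$$

The weight has mean one and is at least $(1+\tau^2)^{-1/2}$. Also, $H_\lambda$ has its unique maximum at zero. Therefore

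$$0\le E[H_\lambda(0)-H_\lambda(U-\lambda G)]\le\sqrt{1+\tau^2}\,\{H_\lambda(0)-(1-\alpha)\}=O(1/\tau).$$

Letting $\tau\to\infty$ gives $H_1(U-G)=H_1(0)$ almost surely. Thus $U=G$. $\blacksquare$

**Lemma 2.** *If an honest interval on $n$ records is efficient on $\mathcal P_n$, then some function $\widehat\psi$ computed from $(1+o(1))n$ records satisfies $\sup_{P\in\mathcal P_n}E\|\widehat\psi-\psi_P\|^2\to0$.*

**Step 1: convergence in mean square.** Let $D=\sqrt n(T-\mathbb P_n\psi_P)$. By Lemma 1, there are positive $\beta_n\to0$ with $\sup_PP(|D|>\beta_n)\le\beta_n$. Put $u=\beta_n^{-1/4}$ and $\Psi_0=\omega RZ/\rho$.

Let $\widetilde T$ be the projection of $T$ onto the interval $\mathbb P_n\Psi_0\pm u/\sqrt n$, and let $r=\sqrt n(\widetilde T-\mathbb P_n\psi_P)$. The centered sum $B=\sqrt n\,\mathbb P_n(\psi_P-\Psi_0)$ has bounded fourth moment, and

$$|r|\le\min(|D|,2u)+B^2/u.$$

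Hence $Er^2=O(\beta_n^{1/2})$. Averaging over permutations makes $\widetilde T$ symmetric without increasing $Er^2$.

**Step 2: inserting one record.** Take $N=n+\lceil\beta_n^{1/4}n\rceil$ records. Let $F(o)$ be the average of $\widetilde T$ over all samples made of $o$ and $n-1$ of these records. Define $F_r(o)$ from $r$ in the same way. Then $nF-\psi_P-\sqrt nF_r$ is constant in $o$.

Let $v_j$ be the variance of the order-$j$ kernel in the Hoeffding decomposition of $r$, so that $\operatorname{Var}r=\sum_{j\ge1}\binom njv_j$. Orthogonality gives

$$nE\operatorname{Var}_{o\sim P}F_r(o)=n\sum_{j\ge1}\frac{\binom{n-1}{j-1}^2}{\binom N{j-1}}v_j\le\sum_{j\ge1}j\Big(\frac nN\Big)^{j-1}\binom njv_j\le\frac{N}{N-n}Er^2.$$

The last step uses $jx^{j-1}\le1/(1-x)$ for $0\le x<1$. The right side is $O(\beta_n^{1/4})$.

**Step 3: centering.** Let $\mathbb P'$ average over $\lceil\sqrt n\rceil$ further records, and set $\widehat\psi=nF-\mathbb P'(nF-\Psi_0)$. Then

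$$\widehat\psi-\psi_P=\sqrt n(F_r-\mathbb P'F_r)-\mathbb P'(\psi_P-\Psi_0).$$

Both terms vanish in mean square, uniformly over $\mathcal P_n$. $\blacksquare$

If the interval takes a link as input and its guarantees are uniform in that link, the same $\beta_n$ serves all links. Then $\widehat\psi$ is measurable in the link, and its convergence is uniform in the link.

### A.5 Proof of Theorem 1

**Step 1: honesty of Algorithm 1.** Fix any $P\in\mathcal M$ and condition on the records set aside. The score and the function $A=\widehat M(V)$ are now fixed. Fact (W) gives coverage of the mean of the score. By (3), that mean is within $\delta_P$ of $\Delta(P)$ in each coordinate. By Proposition 1, the widening is at least $\delta_P$ except with probability $2/n$. These bounds are uniform in $P$, the link, and the conditioning data.

**Step 2: efficiency of Algorithm 1.** Under Assumption 2, Proposition 2 gives $\operatorname{err}(\widehat M)\le n^{-0.528}$ with probability tending to one. Comparing with the true $h$ shows that $\widehat L=o_P(\sqrt n)$. The widening is therefore $o_P(n^{-1/2})$.

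Since $\mu_w(x)=\nu(x,w,h_w(x))$, the squared $L^2(P)$ distance from the score to $\psi_P$ is at most a constant times

$$\operatorname{err}(\widehat M)+\|\widehat\nu-\nu\|^2.$$

Thus $\widehat\Omega-\Omega_P=o_P(1)$, and continuity of $c$ gives efficiency. The same argument applies to any subset of the cutpoints.

For necessity we use one cutpoint. We take links with equal coordinates and outcomes supported on $\{y_1,y_J+1\}$.

**Step 3: necessity of finite dimension.** Suppose the Natarajan dimension is infinite. For each $n$, take $k=n^3$ shattered points at which the witnessing pairs $f$ and $f'$ differ in a common arm. By symmetry, let it be arm 1. At these points set

$$\nu(x,1,f_1(x))=\tfrac14,\qquad\nu(x,1,f_1'(x))=\tfrac34,$$

and set $\nu=1/2$ elsewhere. Let $X$ be uniform on the $k$ points.

For $\xi\in\{0,1\}^k$, let $P_\xi\in\mathcal P(\mathcal H,\nu)$ use $f(x)$ or $f'(x)$ according to $\xi_x$. Let $Q\in\mathcal M$ instead choose between them by a fresh fair coin for each unit. For uniform $\xi$, the mixture of the laws $P_\xi^n$ agrees with $Q^n$ when the covariates are distinct. Their total variation distance is at most $n^2/k\to0$.

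The first term of (5) is at most $1/16$ under $P_\xi$. Under $Q$ it equals $E[1/\pi_1]/16\ge(1+\epsilon)/16$. The second term under $P_\xi$ averages $k$ independent bounded variables, and its mean is the corresponding term under $Q$. An interval that is efficient on all the $P_\xi$ therefore satisfies, under $Q$,

$$\sqrt n\,b\le z\sqrt{\Omega_Q-\epsilon/16}+o_P(1).$$

Lemma 1 applies to $Q$ and shows that $\sqrt{n/\Omega_Q}\,\{T-\Delta(Q)\}$ is asymptotically standard normal. Since $\Omega_Q$ is bounded, the limiting coverage is below $1-\alpha$. This contradicts honesty.

**Step 4: necessity of imputability.** Attach independent fair signs $g(v)$ to all views, and let $\nu_g=1/2+g/4$. For a triple $t=(x,s_0,s_1)$, put

$$\chi_t(g)=g(x,1,s_1)-g(x,0,s_0).$$

Under the link $\nu_g$, the efficient score at an unlabeled record equals $\chi_t(g)/4$, where $t=(x,h(x))$. This holds for both views of $t$.

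Given training views and $g$, complete the views to records by simulating $R$ and $Y$ from $\rho$ and $\nu_g$. Compute $\widehat\psi$ from Lemma 2. Let $\phi_v(g)$ be $4\widehat\psi$ at the unlabeled record with view $v$, averaged over the simulation and clipped to $[-2,2]$. The function $g\mapsto\phi_v(g)$ depends only on $v$ and the training views.

Let $M$ contain the triples $t$ for which $E_g(\phi_v-\chi_t)^2<1/2$ at both views $v$ of $t$. Two distinct triples sharing a view have $E_g(\chi_t-\chi_{t'})^2=2$. By the triangle inequality they cannot both belong to $M$, so $M$ is a matching.

If $M$ omits the true triple at $x$, one of its views has $E_g(\phi_v-\chi_t)^2\ge1/2$. Given $X=x$, that view occurs unlabeled with probability at least $\epsilon^2$. The law of the views does not depend on $g$, so Jensen's inequality and Fubini's theorem give

$$E\operatorname{err}(M)\le32\epsilon^{-2}\sup_{\nu}\ \sup_{P\in\mathcal P(\mathcal H,\nu)}E\|\widehat\psi-\psi_P\|^2.$$

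The right side is below $1/64$ for some finite sample size. $\blacksquare$

### A.6 Proof of Theorem 2

A *pseudo-cube* of dimension $k$ is a finite nonempty set of words of length $k$ in which, for every word and coordinate, another word differs from it at exactly that coordinate. Brukhim et al. (2022, Theorem 2) construct a class of Natarajan dimension one and infinite DS dimension. By the definition of the latter, for every $k$ there is a $k$-dimensional pseudo-cube $B_k$ of Natarajan dimension one.

**Step 1: the class.** Let the covariate space be a disjoint union of blocks $\mathcal X_k$ of size $k$. Let $\mathcal H$ contain every function that equals a word of $B_k$ on one block $\mathcal X_k$ and a new symbol $*$ elsewhere. Use the same function in both arms.

Two points in different blocks cannot both have values other than $*$. Two points in one block have the value $*$ simultaneously. A shattered pair would therefore be shattered by some $B_k$, so $\mathcal H$ has Natarajan dimension one.

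**Step 2: the link.** Let $h$ be uniform on $B_k$, and write $h_{-x}$ for its values away from $x$. Given $h_{-x}$, the value $h(x)$ is uniform on at least two symbols. For independent fair bits $g(x,s)$, the conditional variance of $g(x,h(x))$ has mean at least $1/8$. We can therefore fix $g$ so that, on every block,

$$\frac1k\sum_{x\in\mathcal X_k}E\operatorname{Var}\{g(x,h(x))\mid h_{-x}\}\ge\frac18.\tag{6}$$

Set $\nu(x,w,s)=a+(1-2a)g(x,s)$ and $\mathcal P=\mathcal P(\mathcal H,\nu)$, with $\epsilon=a$. On this class $\nu=\mu$ almost surely, so (5) gives $\Omega_P=8a(1-a)$. The class is imputable because $h_0=h_1$. Theorem 1 gives (a).

**Step 3: the learning lower bound.** Let $X$ be uniform on $\mathcal X_k$, and draw $h$ uniformly from $B_k$. A fixed $x$ is absent from the training sample with probability at least $1-N/k$, independently of $h$. On that event, the sample is conditionally independent of $h(x)$ given $h_{-x}$. By (6),

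$$E\|\widehat\mu-\mu\|^2\ge(1-N/k)(1-2a)^2/8.$$

Apply (2) with $\omega^2=4$, and let $k\to\infty$. This gives (b). $\blacksquare$

### A.7 Proof of Theorem 3

In each direction, relabel the given sample size as $n$.

**Step 1: (E) implies (L).** Apply Lemma 2 at each cutpoint. For $(x,s,y)$, average the efficient score at arm 1 over the labeling indicator. By (1), the result is

$$\bar\psi(x,s,y)=\frac{Z(y)-\mu(x)}{\pi_1(x)}.$$

Consequently,

$$\mu(x)=\int\{Z(y)-\pi_1(x)\bar\psi(x,s,y)\}\,d\Lambda_n(s,y),\qquad\nu=\mu+\psi_P|_{R=0}/\omega.$$

Define $\widehat\mu$ and $\widehat\nu$ by substituting $\widehat\psi$. Jensen's inequality and Assumption 3 give $\|\widehat\mu-\mu\|^2\le\kappa^{-1}\|\widehat\psi-\psi_P\|^2$. Since $1-\rho\ge\epsilon$,

$$\|\widehat\nu-\nu\|\le\|\widehat\mu-\mu\|+\epsilon^{-1/2}\|\widehat\psi-\psi_P\|.$$

Clipping to $[0,1]^J$ does not increase either error. This proves (L).

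**Step 2: a stability check.** Now assume (L). By convexity, we may average out any randomization of the learner and clip its output to $[0,1]^J$. Fix $K\ge3$, and split a sample $D$ of size $N=K\lceil n/(K-2)\rceil$ into $K$ equal folds.

For an index set $I$, let $\psi_I$ be the score (1) trained on the first $n$ records in $I$. Use the zero regressions if $|I|<n$. Write $\psi_{-k}$ when $I$ is the complement of fold $k$. Let $\mathbf I$ retain each index independently with probability $1-1/K$, and define

$$\Gamma(D)=\sum_{k=1}^KE_{\mathbf I}\|\psi_{-k}-\psi_{\mathbf I}\|^2.$$

Estimate the norm on $\lceil\sqrt n\rceil$ further records to obtain $\widehat\Gamma$. Then $E(\widehat\Gamma-\Gamma)^2=O(n^{-1/2})$ uniformly over $\mathcal M$.

Since $P(|\mathbf I|\ge n)\to1$, (L) gives $\sup_{\mathcal P_n}E\Gamma\to0$. Choose $\beta=\beta_n\to0$ so that this supremum and $n^{-1/4}$ are both $o(\beta^2)$. If $\widehat\Gamma\le\beta^2/2$, report the Wald band that uses $\psi_{-k}$ on fold $k$. Otherwise report $[-1,1]^J$.

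**Step 3: passing the check forces a nearly nonrandom score.** Fix any $P\in\mathcal M$. Put $\mathcal E=\{\Gamma\le\beta^2\}$ and $u(D)=\psi_{-1}$. On $\mathcal E$, every $\psi_{-k}$ is within $2\beta$ of $u$. Two samples in $\mathcal E$ that differ only in fold $k$ share $\psi_{-k}$, so their values of $u$ are within $4\beta$.

Let $D'$ be an independent copy of $D$, and consider the $2^K$ samples that take each fold from $D$ or $D'$. By $K$ applications of Cauchy–Schwarz, all lie in $\mathcal E$ with probability at least $P(\mathcal E)^{2^K}$. On that event $\|u(D)-u(D')\|\le4K\beta$. Fixing a suitable value of $D'$ gives a nonrandom score $\psi^*$ of the form (1) such that

$$\mathcal E_1=\mathcal E\cap\{\|u-\psi^*\|\le4K\beta\}\quad\text{has}\quad P(\mathcal E_1)\ge P(\mathcal E)^{2^K}.$$

Let $\mathcal E_2=\mathcal E\cap\{\|u-\psi^*\|>4K\beta+2\sqrt\beta\}$. Form $D''$ by keeping the records in $\mathbf I$ and redrawing the others. The samples $D$ and $D''$ share $\psi_{\mathbf I}$. If $D\in\mathcal E_1$ and $D''\in\mathcal E_2$, this score is more than $\sqrt\beta$ from $u(D)$ or from $u(D'')$. By Markov's inequality, that has probability at most $2\beta$.

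For a lower bound, we use Mossel et al. (2013, Corollary 1.11). It states that the operator $\mathsf T$ that retains each coordinate of a product space with probability $\theta$, and otherwise redraws it, satisfies $\|\mathsf Tf\|_q\ge\|f\|_p$ for $f>0$, $q<p<1$, and $\theta\le(1-p)/(1-q)$. The statement extends from finite spaces by approximation with finite partitions, and to $f\ge0$ by a limit. Take $\theta=1-1/K$, $p=1/(2K)$, and $q=p/(p-1)$. The reverse Hölder inequality gives

$$P(D\in\mathcal E_1,D''\in\mathcal E_2)\ge\{P(\mathcal E_1)P(\mathcal E_2)\}^{2K}\ge P(\mathcal E_2)^{2K(2^K+1)}.$$

Hence $P(\mathcal E_2)\to0$ uniformly over $\mathcal M$. Apart from an event of vanishing probability, passing the check therefore implies

$$\max_k\|\psi_{-k}-\psi^*\|\le r_n:=8K\sqrt\beta.$$

**Step 4: coverage and width.** The event $G_k=\{\|\psi_{-k}-\psi^*\|\le r_n\}$ is determined outside fold $k$, and both scores have mean $\Delta(P)$. Thus

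$$E\Big[\mathbf 1_{G_k}\Big|N^{-1/2}\sum_{i\in\text{fold }k}(\psi_{-k}-\psi^*)(O_i)\Big|^2\Big]\le r_n^2.$$

The empirical mean of $|\psi_{-k}-\psi^*|^2$ on that fold obeys the same bound. Hence (W) applies on $\bigcap_kG_k$, and the band is honest.

On $\mathcal P_n$, the check passes with probability tending to one, and (L) gives $\widehat\Omega-\Omega_P=o_P(1)$. The band is therefore efficient. It uses $\{K/(K-2)+o(1)\}n$ records. These conclusions hold for every fixed $K$, so they also hold when $K\to\infty$ sufficiently slowly. This proves (E). $\blacksquare$
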